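# The Evaluation Complexity of Extended Stationary Points in Derivative-Free Mixed-Integer Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary point of a mixed-integer problem is called extended stationary when its feasible discrete neighbors of equal value are stationary too. We ask how many black-box evaluations this stronger property costs. We consider problems with $n_c$ continuous and $n_z$ integer variables, exact function values, Lipschitz gradients, a feasible starting point and a uniform constraint qualification. Our approximate version of the property tests near-ties at every scale above the accuracy $\epsilon$. We show that $O(n_z(n_c+n_z)\epsilon^{-2})$ evaluations suffice deterministically. With randomization, $O((n_c+n_z^2+n_zs)\epsilon^{-2})$ suffice, where $s\le n_c$ counts the general constraints and the nearby bounds. We prove that both orders are optimal among all methods when $n_z$ is large enough, $n_c$ is at most a fixed power of $n_z$, and $\epsilon$ is small enough. The lower bounds hold even for objectives that are strongly convex in the continuous variables.

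**Keywords** Mixed integer nonlinear programming · Derivative-free optimization · Extended stationarity · Oracle complexity

**Mathematics Subject Classification** 90C11 · 90C56 · 90C60

## 1 Introduction

When a Mixed Integer Nonlinear Programming (MINLP) problem is defined by a simulation, the cost of a method is essentially the number of simulations it runs. Local methods look for points that satisfy the KKT conditions in the continuous variables and have no better discrete neighbor. Such a point can still be poor, because a neighbor with the same value may admit descent. For this reason, the methods in [2,3] also search around promising neighbors. Liuzzi, Lucidi and Rinaldi [1,4] studied the corresponding optimality condition, which is called *extended stationarity* in [1]. On the motor design problem of [1], their method for stationary points takes 585 evaluations, and their method for extended stationary points takes 2483. To our knowledge, it has not been asked how much of such an overhead is forced by the condition itself.

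The analyses in [1–4], and that of the later exact penalty method [5], are asymptotic. For continuous problems, derivative-free bounds of order $\epsilon^{-2}$ are known [6,7]. Xia and Yuan [8] recently proved that randomized methods need $\Omega(n\epsilon^{-2})$ exact values when the dimension $n$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. Lower bounds for purely discrete local search are given in [9,10]. The mixed-integer lower bounds of [11,12] concern global minimization of convex problems.

In this paper, we determine the optimal number of evaluations. Let $n=n_c+n_z$, let $\Delta$ bound the initial objective gap, and let $s=\min\{n_c,b+m\}$. Here $m$ is the number of general constraints, and $b$ bounds the number of continuous variables that are simultaneously near a bound. Under the assumptions and definitions of Sect. 2, the optimal number is $\Delta\epsilon^{-2}$ times the following factor, up to constants.

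| | Stationary points | Extended stationary points |
|---|---|---|
| Deterministic | $n$ | $n_zn$ |
| Randomized | $n$ | $n_c+n_z^2+n_zs$ |

The upper bounds hold in all dimensions. The lower bounds hold when $n_z$ exceeds a constant, $n_c$ is at most a fixed power of $n_z$, and $\epsilon$ is small. They require no relation between the dimension and $\epsilon$, although the ranges of some integer variables grow like $\Delta\epsilon^{-2}$.

In this regime, deterministic methods always pay a factor $n_z$ for the stronger condition. Randomized methods pay only a constant factor when $n_z(n_z+s)=O(n)$, but bound constraints alone can force the full factor on them. We prove these results for chains of ties of any fixed length $p$; the table shows $p=0$ and $p=1$.

Our algorithm combines the neighbor searches of [1–4] with exact penalty steps [7,13] and random subspaces [14,15]. The separate treatment of nearby bounds follows an idea of [16]. The lower bounds use a hidden path, as in [9,10], and a stage-by-stage simulation, as in [8,17]. They also need two further ingredients. One is a plateau, built from Hamming syndromes, on which a method cannot stop away from the single useful tie. The other is a linear lower bound for locating the negative entry of a vector by exact adaptive measurements. Related bounds [18,19] use Gaussian noise, whereas we need bounded noise to keep the other entries positive.

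Section 2 fixes the problem class and the stationarity conditions. Section 3 presents the algorithm and its analysis, and Sect. 4 proves the lower bounds. Section 5 contains some conclusions, and the Appendix proves the result on linear measurements.

## 2 Definitions and Notations

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad l\le x\le u,\quad x_i\in\mathbb Z,\ i\in I_z, \tag{1}$$

where $x\in\mathbb R^n$, $g=(g_1,\dots,g_m)$ with $m\ge0$, and the bounds $l<u$ are finite. The set $I_z$ and its complement $I_c$ have $n_z\ge1$ and $n_c\ge1$ elements. As in [1], $x_z$ and $x_c$ are the corresponding subvectors, $\nabla_c$ is the gradient with respect to $x_c$, and

$$\mathcal X:=\{x:l\le x\le u\},\quad \mathcal F:=\{x\in\mathcal X:g(x)\le0\},\quad \mathcal Z:=\{x:x_z\in\mathbb Z^{n_z}\}.$$

We put $L(x,\lambda):=f(x)+\lambda^Tg(x)$ and $g^+(x):=\max\{0,g_1(x),\dots,g_m(x)\}$. For $d\in\mathbb R^{n_c}$, the point $x+d$ is obtained by adding $d$ to $x_c$. The discrete neighborhood of radius $j$ is

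$$\mathcal B^j_z(x):=\{x'\in\mathcal X\cap\mathcal Z:\ x'_c=x_c,\ \|x'_z-x_z\|_1\le j\}.$$

It has at most $(2n_z+1)^j$ elements.

The problem class depends on $\Delta>0$, $\gamma\in\,]0,1]$ and $b\in\{0,\dots,n_c\}$.

**Assumption 2.1** For each fixed $x_z$, the gradients $\nabla_cf$ and $\nabla_cg_j$ are 1-Lipschitz in $x_c$. A point $x_0\in\mathcal F\cap\mathcal Z$ is given with $f(x_0)-\min_{\mathcal F\cap\mathcal Z}f\le\Delta$.

**Assumption 2.2** For each $x\in\mathcal X\cap\mathcal Z$, there is $d$ with $\|d\|\le1$ and $x+d\in\mathcal X$ such that

$$\nabla_cf(x)^Td\le1/\gamma,\qquad g_j(x)+\nabla_cg_j(x)^Td\le g^+(x)-\gamma,\quad j=1,\dots,m.$$

**Assumption 2.3** At each $x\in\mathcal X\cap\mathcal Z$ with $f(x)\le f(x_0)+1$, at most $b$ continuous variables are at distance less than 1 from one of their bounds.

The unit Lipschitz constant is a normalization. Assumption 2.3 is void for $b=n_c$, and Assumption 2.2 is void for $m=0$. In general, Assumption 2.2 holds for some $\gamma$ under the constraint qualification [1, Assumption 2.1]. Indeed, a short step along the direction provided there brings every linearized constraint strictly below $g^+(x)$. The same endpoint serves for all nearby $x$, and $\mathcal X\cap\mathcal Z$ is compact.

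Following [1], a point of $\mathcal F\cap\mathcal Z$ is *stationary* if it satisfies the KKT conditions in $x_c$ and no feasible point of $\mathcal B_z^1(x)$ has a lower value. It is *extended stationary* if, in addition, all feasible points of $\mathcal B_z^1(x)$ with the same value are stationary. We need approximate versions of these notions.

**Definition 2.1** (*$\tau$-stationary point*) Let $\tau>0$. A point $x\in\mathcal F\cap\mathcal Z$ is $\tau$-stationary if there is $\lambda\ge0$ such that

$$\nabla_cL(x,\lambda)^Td\ge-\tau^2\quad\text{whenever }\|d\|\le\tau,\ x+d\in\mathcal X, \tag{2}$$

$$f(x')\ge f(x)-\tau^2\quad\text{for all }x'\in\mathcal B^1_z(x)\cap\mathcal F, \tag{3}$$

$$\lambda^Tg(x)\ge-\tau^2. \tag{4}$$

Away from the bounds, (2) says that $\|\nabla_cL(x,\lambda)\|\le\tau$. By scaling $d$, it always implies

$$\nabla_cL(x,\lambda)^Td\ge-\tau\max\{\tau,\|d\|\}\quad\text{whenever }x+d\in\mathcal X. \tag{5}$$

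We fix a tie tolerance $\nu\in\,]0,\gamma^2/256]$ and an integer $p\ge0$.

**Definition 2.2** (*$\epsilon$-stationary point of depth $p$*) Let $\epsilon\in\,]0,1]$. A point $x\in\mathcal F\cap\mathcal Z$ is $\epsilon$-stationary of depth $p$ if the following holds for every $\tau\in[\epsilon,1]$. Each chain $x=x^0,\dots,x^j$, with $0\le j\le p$ and

$$x^i\in\mathcal B^1_z(x^{i-1})\cap\mathcal F,\qquad |f(x^i)-f(x)|\le\nu\tau^2,\qquad i=1,\dots,j,$$

ends at a $\tau$-stationary point. For $p=1$, we call $x$ *extended $\epsilon$-stationary*.

Testing only $\tau=\epsilon$ would not be enough. Let $f(y,0)=y^2/2$ and $f(y,1)=y$ on $[-1,1]\times\{0,1\}$. For small $\epsilon$, the point $(\epsilon,0)$ is $\epsilon$-stationary and has no tie within $\epsilon^2$. Yet its limit $(0,0)$ is not extended stationary. Definition 2.2 does have the intended limits.

**Proposition 2.1** *Let Assumptions 2.1 and 2.2 hold, and let $x_k\to x^\star$ be extended $\epsilon_k$-stationary points with $\epsilon_k\to0$. Suppose that, for each $x^\star+e\in\mathcal B_z^2(x^\star)\cap\mathcal F$, the points $x_k+e$ are eventually feasible. Then $x^\star$ is extended stationary.*

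*Proof* Let $x^\star+e\in\mathcal B^1_z(x^\star)\cap\mathcal F$ have the value $f(x^\star)$, where $e=0$ is allowed. Then $x_k+e$ is $\tau_k$-stationary for some $\tau_k\to0$. Inserting the vector of Assumption 2.2 in (5) and using (4), we see that its multipliers satisfy $\|\lambda_k\|_1\le3/\gamma^2$. We can therefore pass to the limit in (3), (4) and (5) along a subsequence. □

The feasibility hypothesis plays the role of [1, Assumption 2.2]. It is automatic if $g$ does not depend on $x_z$, and it is not used below.

An *evaluation* returns the exact values $f(x)$ and $g(x)$ at a point of $\mathcal X\cap\mathcal Z$. A *method* knows $l$, $u$, $x_0$ and the parameters above. It chooses its evaluation points and its output by arbitrary Borel rules, defined for all possible answers.

We denote by $N_{\rm det}$ the least number of evaluations with which a deterministic method returns an $\epsilon$-stationary point of depth $p$ on every problem of the given dimensions satisfying Assumptions 2.1–2.3. We define $N_{\rm ran}$ in the same way for randomized methods that succeed with probability at least $2/3$ on every such problem.

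## 3 A Sketched Algorithm Model

The method of this section estimates, for each discrete neighbor, the decrease that a continuous step from that neighbor would achieve. It then computes a full finite-difference step only at the most promising neighbor. Assumptions 2.1–2.3 hold throughout the section.

### 3.1 Algorithm SES

Let

$$M:=16/\gamma^2,\qquad\rho:=M-1,\qquad\xi:=\epsilon^2/(16M^2).$$

We penalize slightly tightened constraints:

$$V(x):=\max\{0,g_1(x)+\xi,\dots,g_m(x)+\xi\},\qquad P(x):=f(x)+\rho V(x).$$

Thus $f\le P\le f+\rho\xi$ on $\mathcal F$.

Let $A=A(x)$ index the continuous variables at distance less than 1 from a bound, and let $E=E(x):=I_c\setminus A$. Put

$$D(x):=\{d:\ l_A\le x_A+d_A\le u_A,\ \|d_E\|\le1\}.$$

Steps in $D(x)$ remain in $\mathcal X$, and $D(x)$ contains every such step of norm at most 1. By Assumption 2.1, the model

$$\tilde P(x;d):=f(x)+\nabla_cf(x)^Td+\rho\max_j\{0,\ g_j(x)+\xi+\nabla_cg_j(x)^Td\}+\tfrac M2\|d\|^2$$

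satisfies $P(x+d)\le\tilde P(x;d)$ on $D(x)$. Its predicted decrease is $\sigma(x):=P(x)-\min_{d\in D(x)}\tilde P(x;d)\ge0$. The minimax theorem gives

$$\sigma(x)=\min_{\lambda\ge0,\ \|\lambda\|_1\le\rho}\Big\{\Big[\rho V(x)-\sum_j\lambda_j(g_j(x)+\xi)\Big]+\phi(x,\lambda)\Big\}, \tag{6}$$

where

$$\phi(x,\lambda):=\max_{d\in D(x)}\big\{-\nabla_cL(x,\lambda)^Td-\tfrac M2\|d\|^2\big\}.$$

Both terms in (6) are nonnegative. Moreover, $\phi$ is the sum of a nonnegative term involving only $\nabla_AL$ and of $H(\|\nabla_EL\|)$, where

$$H(t):=\max_{0\le\alpha\le1}\{t\alpha-M\alpha^2/2\}.$$

Given a matrix $S$ with $|E|$ rows, we define $\sigma_S(x)$ by (6), with $\|S^T\nabla_EL\|$ in place of $\|\nabla_EL\|$. This quantity involves only the derivatives of $f$ and $g$ along the coordinates in $A$ and along the columns of $S$.

Each such derivative can be approximated with one additional evaluation in $\mathcal X$, since a difference quotient with step $t$ along $d$ has error at most $|t|\|d\|^2/2$. Both $\sigma_S$ and $\tilde P$ are Lipschitz functions of the derivatives they involve, with known constants. Hence, the accuracies required below are attained by taking $t$ small.

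Finally, let $q:=\lceil32(m+1)+64\ln(4(2n_z+1)^p)\rceil$.

**Algorithm 3.1** Sketched Extended Search (SES)

**Data.** $x_0$, $\epsilon$, $p$, $\gamma$.

**For** $k=0,1,\dots$

1. In the deterministic version, or if $|E(x_k)|\le q$, set $S:=I$. Otherwise, draw an $|E(x_k)|\times q$ matrix $S$ with independent $N(0,1/q)$ entries.
2. Evaluate $P$ on $\mathcal B_z^{p+1}(x_k)$.
3. Compute $\sigma_S$ on $\mathcal B_z^p(x_k)$ with error at most $\xi/32$. Let $\hat x$ minimize the computed value of $P-\sigma_S/2$ on this set.
4. Using $n_c$ difference quotients at $\hat x$, find $d\in D(\hat x)$ with $\tilde P(\hat x;d)\le P(\hat x)-\sigma(\hat x)+\xi/16$.
5. Let $x_{k+1}$ minimize $P$ on $\mathcal B_z^{p+1}(x_k)\cup\{\hat x+d\}$.

**End For**

### 3.2 Preliminary Results

We first relate $\sigma$ to feasibility and to the KKT conditions.

**Lemma 3.1** *Let $x\in\mathcal X\cap\mathcal Z$.*

(i) *If $\sigma(x)\le\xi$, then $x\in\mathcal F$.*

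(ii) *If $\tau\in[\epsilon,1]$ and $\sigma(x)\le\tau^2/(2M)$, then (2) and (4) hold for some $\lambda\ge0$.*

*Proof* Let $\lambda$ attain the minimum in (6).

Point (i). Take $d$ from Assumption 2.2. Since $g^+\le V$ and $\xi\le\gamma/2$, we have $g_j+\xi+\nabla_cg_j^Td\le V-\gamma/2$. A convex combination with $g_j+\xi\le V$ gives

$$g_j+\xi+\tfrac\gamma2\nabla_cg_j^Td\le V-\gamma^2/4.$$

Using the step $\gamma d/2$ in the definition of $\phi$, we obtain

$$1\ge\sigma(x)\ge(\rho-\|\lambda\|_1)V+\|\lambda\|_1\gamma^2/4-\tfrac12-2.$$

Thus $\|\lambda\|_1\le14/\gamma^2\le\rho-1$. Now (6) yields $\xi\ge(\rho-\|\lambda\|_1)V\ge V$, so that $g(x)\le0$.

Point (ii). If $\|d\|\le\tau$ and $x+d\in\mathcal X$, then $d/M\in D(x)$. Since $\phi(x,\lambda)\le\sigma(x)$, we get $-\nabla_cL^Td\le M\sigma(x)+\tau^2/2\le\tau^2$. Moreover, (6) gives $-\lambda^Tg(x)\le\sigma(x)+\rho\xi\le\tau^2$. □

**Lemma 3.2** *A point $x\in\mathcal X\cap\mathcal Z$ is $\epsilon$-stationary of depth $p$ if*

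$$P(x')>P(x)-\xi/4\quad\text{for all }x'\in\mathcal B_z^{p+1}(x), \tag{7}$$

$$P(\bar x)-\sigma(\bar x)/4>P(x)-\xi/4\quad\text{for all }\bar x\in\mathcal B_z^p(x). \tag{8}$$

*Proof* Taking $\bar x=x$ in (8) gives $\sigma(x)<\xi$, so $x$ is feasible. Let $\tau\in[\epsilon,1]$, and let $\bar x\in\mathcal B_z^p(x)\cap\mathcal F$ satisfy $f(\bar x)\le f(x)+\nu\tau^2$. Then $P(\bar x)-P(x)\le\nu\tau^2+\rho\xi$. Since $\nu\le1/(16M)$, relation (8) gives

$$\sigma(\bar x)\le4\nu\tau^2+4M\xi\le\tau^2/(2M).$$

By Lemma 3.1, $\bar x$ satisfies (2) and (4). For $x'\in\mathcal B_z^1(\bar x)\cap\mathcal F$, relation (7) gives

$$f(x')\ge P(x')-\rho\xi>f(x)-M\xi\ge f(\bar x)-\tau^2,$$

which is (3). □

**Lemma 3.3** *Suppose that $x_k$ violates (7) or (8). Then $P(x_{k+1})\le P(x_k)-\xi/8$ in the deterministic version. In the randomized version, this holds with conditional probability at least $1/2$.*

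*Proof* If (7) fails, the claim follows from Step 5. Suppose that (8) fails at $\bar x$. We first show that

$$\sigma/2\le\sigma_S\le2\sigma\quad\text{on }\mathcal B_z^p(x_k) \tag{9}$$

with probability at least $1/2$. If $S=I$, then (9) always holds.

Otherwise, we use [20, Theorem II.13]: the singular values of a standard Gaussian $q\times j$ matrix, $j\le q$, differ from $\sqrt q$ by at most $\sqrt j+t$, except with probability at most $2e^{-t^2/2}$. At each point of $\mathcal B_z^p(x_k)$, the vectors $\nabla_EL$ lie in a subspace of dimension at most $m+1$. Take $t^2=2\ln(4(2n_z+1)^p)$, so that $\sqrt{m+1}+t\le\sqrt q/4$.

By a union bound, with probability at least $1/2$ the map $S^T$ multiplies all norms in all these subspaces by factors in $[3/4,5/4]$. The function $H$ is nondecreasing, and the substitution $\alpha\mapsto\alpha/\sqrt2$ shows that $H(\sqrt2\,t)\le2H(t)$. This gives (9).

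When (9) holds, Steps 3–5 yield

$$P(x_{k+1})\le P(\hat x)-\frac{\sigma_S(\hat x)}2+\frac\xi{16}\le P(\bar x)-\frac{\sigma_S(\bar x)}2+\frac\xi8\le P(\bar x)-\frac{\sigma(\bar x)}4+\frac\xi8\le P(x_k)-\frac\xi8.\qquad\square$$

### 3.3 Main Complexity Result

**Theorem 3.1** *Let $\epsilon^2\le\min\{1,\Delta\}$ and $s=\min\{n_c,b+m\}$. There is $C_1$, depending only on $p$ and $\gamma$, such that*

$$N_{\rm det}\le C_1\,n_z^p\,n\,\frac\Delta{\epsilon^2},\qquad N_{\rm ran}\le C_1\big(n_c+n_z^p(n_z+s)\big)\frac\Delta{\epsilon^2}.$$

*Proof* A minimizer of $P$ on $\mathcal X\cap\mathcal Z$ has $\sigma=0$, so it is feasible by Lemma 3.1. Hence $P(x_0)-\min P\le\Delta+\rho\xi$. As $P(x_k)$ is nonincreasing, at most $k^\star:=8(\Delta+\rho\xi)/\xi=O(\Delta\epsilon^{-2})$ iterations decrease it by $\xi/8$ or more.

We stop the deterministic version at the first iteration with a smaller decrease and return $x_k$. This output is correct by Lemmas 3.2 and 3.3. Each iteration takes $O(n_z^{p+1}+n_z^pn_c)$ evaluations.

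We run the randomized version for $\bar k:=\lceil6k^\star\rceil$ iterations and return $x_k$, with $k$ uniform in $\{0,\dots,\bar k-1\}$. By Lemma 3.3, the expected number of these iterates violating (7) or (8) is at most $2k^\star$. The output is thus correct with probability at least $2/3$.

Since $f(x_k)\le P(x_0)\le f(x_0)+1$, Assumption 2.3 gives $|A(x_k)|\le b$. A randomized iteration therefore takes at most

$$(2n_z+1)^{p+1}+(2n_z+1)^p\min\{n_c,b+q\}+n_c+1$$

evaluations. The result follows from $q=O(m+n_z)$. □

## 4 Lower Bounds for Arbitrary Methods

We now build problems whose acceptable points all lie at the end of a hidden path of length $T\asymp\Delta\epsilon^{-2}$. Each step of the path can be read from the function values only near one hidden point, and finding that point is costly.

### 4.1 A Family of Problems

Fix an integer $\kappa\ge1$ and suppose that $n_c\le n_z^\kappa$. Let $r:=p+\kappa+5$, and let $\ell$ be the largest power of two with $(p+r+1)\ell\le n_z$. If $n_z$ is large enough in terms of $p$ and $\kappa$, then $\ell\ge4$ and

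$$\eta\,n_z^p\,n\le1/20,\qquad\text{where }\eta:=4(2/\ell)^{r-4}. \tag{10}$$

Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals 1 up to $1/4$ and vanishes from $1/2$ on. The norm of the Hessian of $\omega(\|y\|)$ is bounded by a constant $C_0\ge1$, independent of the dimension. Put

$$\delta:=\frac1{200rC_0},\qquad\theta:=\min\Big\{\frac\nu{3600},\delta\Big\},\qquad h:=\frac\epsilon\theta,\qquad T:=\Big\lfloor\frac\Delta{3h^2}\Big\rfloor.$$

We assume that $\epsilon^2\le\theta^2\min\{1,\Delta\}/3$, so that $h\le1$ and $T\ge1$. The objective depends on three groups of variables, $w$, $v$ and $y$. Any remaining integer variables are binary and have no effect.

*The path.* The vector $w$ has $r$ blocks $w^i\in\{0,\dots,T+1\}^\ell$. Let $w_0:=0$. We obtain $w_{t+1}$ from $w_t$ by adding an independent, uniformly random coordinate vector to each block. For $t=0,\dots,T$, define the *cell*

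$$W_t:=\{w\ge w_t:\ \min_i\|w^i\|_1=t,\ \max_i\|w^i\|_1\le t+1\}.$$

The cells are disjoint. For $t<T$, we have $\|w-w_{t+1}\|_1\le2r$ on $W_t$.

*The colors.* The vector $v$ has $p$ blocks in $\{0,1\}^\ell$. Label the positions of each block by the elements of $\mathbb F_2^{\log_2\ell}$. The syndrome of a block is the sum of the labels of its nonzero entries, and the *color* $\chi(v)$ is the list of the $p$ syndromes. One flip can give a block any prescribed syndrome. Thus there are $\ell^p$ colors, and each of them is within $p$ flips of every $v$.

*The locks.* A *lock* consists of a vector $a_\chi$ for each color, a special color $\chi^\star$, and a special point $y^\star$. We use three types of problem.

- **Type I.** The vector $y$ consists of $x_c/h$ and $\ell$ further binary variables. Let $J$ index these binary variables and $s$ of the continuous ones. The latter are required to be nonnegative: $\min\{b,s\}$ of them by a lower bound, and each of the others by a constraint $-\Gamma x_i\le0$. A lock has $y^\star=e_{j^\star}$ for some $j^\star\in J$. Its entries $a_{\chi,j}$ vanish for $j\notin J$. For $j\in J$, they are
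$$a_{\chi,j}=1+\zeta_{\chi,j}/100-2\cdot\mathbf 1[(\chi,j)=(\chi^\star,j^\star)],\qquad|\zeta_{\chi,j}|<\pi/2.$$
- **Type II.** Here $y=x_c/h$ and $J=\emptyset$. A lock has $0.98\le\|y^\star\|\le1$ and $a_{\chi^\star}=-y^\star$, while $a_\chi=0$ for $\chi\ne\chi^\star$.
- **Type III.** This is Type II, except that all vectors $v$ are given the same color.

All other constraints are $g_j\equiv-1$, and all other bounds on $x_c$ are $\pm R$. The numbers $R$ and $\Gamma$ are chosen below.

Given locks of one type, indexed by $t=0,\dots,T$, put

$$G_t(y,v):=\tfrac12\|y\|^2+a_{t,\chi(v)}^Ty,\qquad\psi_t(y,v):=\mathbf 1[\chi(v)=\chi_t^\star]\,\omega(\|y-y_t^\star\|).$$

The starting point is $x_0:=0$, and the objective is $f:=h^2\Phi/2$, where

$$\Phi(y,v,w):=\begin{cases}G_t(y,v)-4t+\delta\psi_t(y,v)\|w-w_{t+1}\|_1,&w\in W_t,\ t<T,\\ G_T(y,v)-4T,&w\in W_T,\\ \frac34\|y\|^2+2\sum_{j\in J}y_j+2+\|w\|_1,&\text{otherwise.}\end{cases} \tag{11}$$

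### 4.2 Preliminary Results

**Lemma 4.1** *One can choose $R$ and $\Gamma$, independently of the path and the locks, so that Assumptions 2.1–2.3 hold. Moreover, $\frac14I\preceq\nabla_c^2f\preceq I$.*

*Proof* The term containing $\psi_t$ lies in $[0,1/100]$, and its Hessian has norm at most $1/100$. This gives the Hessian bounds. We have $f(x_0)=0$ and, at feasible points, $f\ge-h^2(4T+1)/2\ge-\Delta$.

Since $\Phi\ge\frac12\|y\|^2-2\sqrt n\|y\|-4T$, we can choose $R\ge2$ such that $f(x)\le1$ implies $\|x_c\|\le R-1$. This gives Assumption 2.3.

For Assumption 2.2, set $d_i=1/\Gamma$ if $x_i\le1$ and $x_i$ carries a constraint $-\Gamma x_i\le0$. Set $d_i=0$ otherwise. Then $g_j+\nabla_cg_j^Td\le g^+-1$ whenever $\Gamma\ge1$. For large $\Gamma$, we also have $\|d\|\le1$ and $\nabla_cf^Td\le1$ uniformly. □

Next, we locate the approximately stationary points inside a cell.

**Lemma 4.2** *Let $x=(y,v,w)$ be $\vartheta h$-stationary, with $\vartheta\le1/30$, $w\in W_t$ and $t<T$.*

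(i) *If $\chi(v)\ne\chi_t^\star$, then $\|y\|\le4\vartheta$, and $|a_{t,\chi}^Ty|\le4\vartheta$ for every color $\chi$.*

(ii) *If $\chi(v)=\chi_t^\star$, then $\|y-y_t^\star\|\le1/4$ and $G_{t+1}(y,v)\le G_t(y,v)+3$.*

*Proof* Put $\tau=\vartheta h$. The constraints are affine, so (4), (5) and Lemma 4.1 give, for every feasible $x+d$,

$$f(x+d)\ge L(x+d,\lambda)\ge f(x)-\tau^2-\tau\max\{\tau,\|d\|\}+\|d\|^2/8\ge f(x)-3\tau^2.$$

Thus no feasible continuous step lowers $\Phi$ by more than $6\vartheta^2$. By (3), no unit discrete step lowers it by more than $2\vartheta^2$.

The function $G_t(\cdot,v)$ is separable. Its feasible minimizer $y^\circ$ is $0$ in case (i), and lies within $0.02$ of $y_t^\star$ in case (ii). If a binary component of $y$ differed from that of $y^\circ$, flipping it would lower $G_t$ by at least $0.48$, and hence $\Phi$ by at least $0.47$. So $y$ and $y^\circ$ differ only in continuous components, and

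$$\tfrac12\|y-y^\circ\|^2+0.98\sum_{j\in J'}y_j\le G_t(y,v)-G_t(y^\circ,v)\le\beta. \tag{12}$$

In case (i), $J'=J$ and $\beta=6\vartheta^2$. In case (ii), $J'$ is $J$ without its special index, if any, and $\beta=6\vartheta^2+1/100\le1/60$.

Point (i). By (12), $\|y\|\le4\vartheta$. For Type I, we get $|a_{t,\chi}^Ty|\le1.02\sum_{j\in J}y_j\le7\vartheta^2\le4\vartheta$. For the other types, $|a_{t,\chi}^Ty|\le\|y\|$.

Point (ii). By (12), $\|y-y_t^\star\|\le30^{-1/2}+0.02<1/4$. It follows that $\|y\|\le5/4$ and $\sum_{j\in J}y_j\le1.27$. Hence $|a^Ty|\le3/2$ for every vector $a$ of every lock, which gives the last inequality. □

**Proposition 4.1** *Every $\epsilon$-stationary point of depth $p$ has $w\in W_T$.*

*Proof* Let $x=(y,v,w)$ be such a point, and suppose that $w\notin W_T$. Since $\epsilon=\theta h$, no unit discrete step lowers $\Phi$ by more than $2\theta^2<\delta$. We distinguish three cases.

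*Case 1: $w$ lies in no cell.* Then $w\ne0$. At all feasible points, the last expression in (11) is an upper bound on $\Phi$. Decreasing a positive component of $w$ therefore lowers $\Phi$ by at least 1, a contradiction.

*Case 2: $w\in W_t$ and $\chi(v)=\chi_t^\star$.* By Lemma 4.2, $\psi_t(y,v)=1$. Each block $w^i$ equals $w_t^i$, possibly plus one coordinate vector. If some added vector differs from $w_{t+1}^i-w_t^i$, remove it. Otherwise, add $w_{t+1}^i-w_t^i$ to a block with $w^i=w_t^i$.

This unit step either stays in $W_t$ and lowers $\Phi$ by $\delta$, or reaches $w_{t+1}$ and lowers $\Phi$ by at least $4-3-1/100$. Both are impossible.

*Case 3: $w\in W_t$ and $\chi(v)\ne\chi_t^\star$.* At most $p$ flips in $v$ lead to the color $\chi_t^\star$. By Lemma 4.2(i), $\|y\|\le4\theta$, so $\psi_t$ vanishes along this chain. By the same lemma, the values of $f$ along the chain differ from $f(x)$ by at most $4\theta h^2\le\nu(h/30)^2$.

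Since $h/30\in[\epsilon,1]$, the last point of the chain is $h/30$-stationary. Lemma 4.2(ii) now gives $\|y\|\ge0.73$, a contradiction. □

For $p=1$, the same proof places all exact extended stationary points in $W_T$, because for them Case 3 gives $y=0$ and an exact tie.

The next two lemmas show that neither the path nor a lock can be guessed cheaply.

**Lemma 4.3** *For every fixed $w$ and $1\le j\le T-t$,*

$$\mathbb P[w\in W_{t+j}\mid w_0,\dots,w_t]\le\eta/j.$$

*Proof* Let $Y_j$ be the sum of $j$ independent uniform coordinate vectors in $\mathbb R^\ell$, and let $\alpha_j$ be its largest point probability. The sequence $\alpha_j$ is nonincreasing, and $\alpha_2=2/\ell^2$. The sum of the first $\ell/2$ components of $Y_j$ is binomial with parameters $j$ and $1/2$, so $\alpha_j\le j^{-1/2}$.

If the integer vector $z$ has component sum $j+1$, then

$$\mathbb P[Y_j\le z]=\sum_i\mathbb P[Y_j=z-e_i]=\ell\,\mathbb P[Y_{j+1}=z]\le\min\{2/\ell,\ \ell j^{-1/2}\}.$$

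By monotonicity in $z$, this bound also holds for component sum $j$. Membership in $W_{t+j}$ requires such an event in each of the $r$ independent blocks. Its probability is therefore at most $(\ell^2/j)(2/\ell)^{r-2}=\eta/j$. □

A *probing strategy* of length $Q$ is a deterministic rule that adaptively chooses at most $Q$ pairs $(y,\chi)$ and is told $a_\chi^Ty$ for each. It *opens* the lock if one of its pairs has $\chi=\chi^\star$ and $\|y-y^\star\|<1/2$.

**Lemma 4.4** *There is an absolute constant $c_0>0$ such that, with*

$$Q_{\rm I}:=\lfloor c_0\ell^p(\ell+s)\rfloor,\qquad Q_{\rm II}:=\ell^pn_c-1,\qquad Q_{\rm III}:=\lfloor n_c/40\rfloor,$$

*the following hold.*

(i) *For Types I and III, there is a distribution of locks under which every strategy of the corresponding length opens the lock with probability at most $1/20$.*

(ii) *Every strategy of length $Q_{\rm II}$ fails to open some lock of Type II.*

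*Proof* For Type I, let $N=\ell^p(\ell+s)$. Draw $(\chi^\star,j^\star)$ uniformly, and draw $\zeta\in\mathbb R^N$ as in Proposition A.1. Each answer amounts to a linear measurement of $\zeta-200e_{(\chi^\star,j^\star)}$.

If $\|y-e_{j^\star}\|<1/2$, then $y_{j^\star}$ is the unique largest component of $y$. Each pair thus names at most one candidate for $(\chi^\star,j^\star)$. By Proposition A.1, the probability of opening is at most $2c_0+5\cdot200^2\sqrt{c_0}$, which is at most $1/20$ for small $c_0$.

For Type III, draw $y^\star$ uniformly from the shell $0.98\le\|y\|\le1$. Let $\Pi$ be the projector associated with the strategy in the Appendix; its range contains all the chosen vectors $y$. By Lemma A.1, $\mathbb E\|\Pi y^\star\|^2\le Q_{\rm III}/n_c$. Opening the lock implies $\|\Pi y^\star\|^2\ge0.98^2-1/4>1/2$. Markov's inequality gives the claim.

For Type II, answer zero throughout. Some color occurs fewer than $n_c$ times. Take it as $\chi^\star$, and take a unit vector $y^\star$ orthogonal to all the vectors chosen with that color. The answers are then correct, and the lock is not opened. □

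### 4.3 Main Complexity Result

We now show that the costs of the $T$ locks add up.

**Proposition 4.2** *Fix a type, and suppose that its number $Q$ in Lemma 4.4 is positive. For every deterministic method using at most $QT/4-1$ evaluations, there is a distribution of problems of that type under which its output has $w\in W_T$ with probability at most $1/5$. For Types I and III, the distribution does not depend on the method.*

*Proof* List the evaluation points followed by the output, and write each of them twice in succession. We regard the value at a point as disclosed only at its second copy. The list has at most $QT/2$ entries. The constraint values carry no information, since $g$ is fixed.

We read the list with a counter that starts at 0 and stops at $T$. The entries read while the counter equals $t$ form *phase $t$*. After an entry $(y,v,w)$ of phase $t$, the first applicable rule is used:

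(a) if $w\in W_{t'}$ for some $t'>t$, the counter becomes $t'$;

(b) if $w\in W_t$ and $\psi_t(y,v)\ne0$, it becomes $t+1$;

(c) if this is the $Q$-th entry of the phase, it becomes $t+1$.

Let $Z_t$ be the increase caused by (a) or (b) in phase $t$, with $Z_t=0$ if there is none.

Fix $t<T$, and let $\mathcal H_t$ consist of $w_0,\dots,w_t$ and locks $0,\dots,t-1$. Modify (11) by deleting the cells $W_{t+1},\dots,W_T$ and replacing $\psi_t$ by zero. Run the method and the counter on this modified problem. Let $\mathcal L_t$ be phase $t$ of this run, which may be empty.

In either run, a value in $W_t$ is never disclosed while the counter is below $t$, since the first copy of the point already raises the counter to $t$. The modified run therefore depends only on $\mathcal H_t$ before phase $t$. During that phase, it depends on lock $t$ only through the numbers $a_{t,\chi(v)}^Ty$. So $\mathcal L_t$ is generated by a probing strategy of length $Q$ that is determined by $\mathcal H_t$.

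For Types I and III, draw the locks as in Lemma 4.4(i), independently of each other and of the path. For Type II, choose lock $t$ recursively, as a function of $\mathcal H_t$, so that this strategy does not open it; lock $T$ is arbitrary. In all cases, $\mathcal L_t$ opens lock $t$ with probability at most $1/20$. Moreover, $(\mathcal H_t,\mathcal L_t)$ is independent of the path increments after $w_t$.

Suppose that the true run has a phase $t$. Before the last entry of that phase, no entry lies in a later cell, and no disclosed value in $W_t$ has $\psi_t\ne0$. Hence the two runs produce the same entries up to and including that one. The true phase $t$ is thus an initial part of $\mathcal L_t$.

A given $w$ can belong only to the cell of index $\min_i\|w^i\|_1$. By Lemma 4.3, each entry of $\mathcal L_t$ contributes at most $\eta$ to the expected increase under (a). Since $Q\le n_z^pn$, relation (10) gives

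$$\mathbb EZ_t\le Q\eta+1/20\le1/10.$$

If the output has $w\in W_T$, the counter reaches $T$. Rule (c) is used at most $T/2$ times, so this requires $\sum_tZ_t\ge T/2$. By Markov's inequality, the probability of this event is at most $1/5$. □

**Theorem 4.1** *Fix integers $p\ge0$ and $\kappa\ge1$. There are $n_0$ and $C_2>0$, depending only on $p$, $\kappa$ and $\nu$, with the following property. If $n_z\ge n_0$, $n_c\le n_z^\kappa$ and $\epsilon^2\le C_2\min\{1,\Delta\}$, then, for all $m$ and $b$,*

$$N_{\rm det}\ge C_2\,n_z^p\,n\,\frac\Delta{\epsilon^2},\qquad N_{\rm ran}\ge C_2\big(n_c+n_z^p(n_z+s)\big)\frac\Delta{\epsilon^2},$$

*where $s=\min\{n_c,b+m\}$. These bounds already hold for problems with $\frac14I\preceq\nabla_c^2f\preceq I$ and affine constraints independent of $x_z$. In this range, both bounds of Theorem 3.1 are optimal up to constant factors.*

*Proof* We combine Lemma 4.1 with Propositions 4.1 and 4.2. Averaging over the random choices of a method gives

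$$N_{\rm ran}>\max\{Q_{\rm I},Q_{\rm III}\}\,T/4-1.$$

For deterministic methods, Type II is also available, so

$$N_{\rm det}>\max\{Q_{\rm I},Q_{\rm II}\}\,T/4-1.$$

For large $n_0$, we have $Q_{\rm I}\ge8$. The result follows from $\ell>n_z/(2(p+r+1))$ and $T\ge\theta^2\Delta/(6\epsilon^2)$. □

## 5 Conclusions

We have determined the evaluation complexity of extended stationarity, in the sense of Definition 2.2, when $n_z$ is large, $n_c$ is polynomially bounded in $n_z$, and $\epsilon$ is small. For deterministic methods, each additional level of ties costs a factor $n_z$. In particular, the order of work of a full coordinate search around every neighbor, as in the Local Search of [1], cannot be avoided in the worst case. With randomization, the continuous part of the cost of a neighbor is governed by the number of constraints and nearby bounds, and not by the number of continuous variables.

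The upper bounds rely on exact values and known problem constants, and we have not tested the algorithm numerically. We do not know whether the same orders are optimal when $n_z$ is fixed and $n_c$ grows.

## Appendix: Technical Result

Consider a deterministic Borel procedure that makes $j\le N$ adaptive linear measurements of $a\in\mathbb R^N$. By Gram–Schmidt, adding measurements where necessary, we may assume that it uses orthonormal vectors $q_1,\dots,q_j$ whose span contains the original ones. Let $\Pi(a)$ be the orthogonal projector onto this span. Complete these vectors to an orthonormal basis, as a Borel function of the $j$ answers, and put $U(a):=(q_i^Ta)_{i\le N}$.

**Lemma A.1** *The map $U$ is a bijection that preserves the norm and the Lebesgue measure. If $a$ has a radial density, then $\mathbb E\|\Pi(a)a\|^2=(j/N)\mathbb E\|a\|^2$. For every density $\varphi$, every $z\in\mathbb R^N$ and every event $F$ determined by the $j$ answers,*

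$$\int_F\varphi(a-z)\,da=\int_F\varphi(a-\Pi(a)z)\,da. \tag{13}$$

*Proof* Each $q_i$ is determined by the preceding components of $U(a)$. Hence $U$ is a bijection, and it preserves the norm. Let $a$ be standard Gaussian. Given the first $i-1$ components of $U(a)$, the part of $a$ orthogonal to $q_1,\dots,q_{i-1}$ is standard Gaussian on that subspace. So $U(a)$ is standard Gaussian. Since the Gaussian density is a positive function of the norm, $U$ preserves every radial density, and also the Lebesgue measure. The formula for the expectation follows.

The map $a\mapsto a+(I-\Pi(a))z$ leaves the $j$ answers unchanged. In the coordinates $U$, it translates the last $N-j$ components by amounts depending on the first $j$. It thus preserves both $F$ and the Lebesgue measure. Using it as a change of variables gives (13). □

**Proposition A.1** *Let $\zeta\in\mathbb R^N$ have independent components with density $\frac8{3\pi}\cos^4t$ on $]-\pi/2,\pi/2[$. Let $i^\star$ be an independent uniform index, let $\mu>0$, and let $2Q\le N$. Suppose that a deterministic procedure makes at most $Q$ adaptive linear measurements of $\zeta-\mu e_{i^\star}$ and then names at most $Q$ indices. The probability $\beta$ that it names $i^\star$ satisfies*

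$$\beta\le2Q/N+5\mu^2\sqrt{Q/N}.$$

*Proof* On input $a$, run the procedure on both $a$ and $-a$, and let $\mathcal I(a)$ be the union of the two lists. This takes $2Q$ measurements; let $\Pi=\Pi(a)$ be their projector. By the symmetry of $\zeta$, we have $\mathbb P[i^\star\in\mathcal I(\zeta\pm\mu e_{i^\star})]\ge\beta$ for either sign. Writing $\varphi$ for the density of $\zeta$ and using (13), we obtain

$$1-\beta\ge\frac1N\sum_i\int_{\{i\notin\mathcal I(a)\}}\frac{\varphi(a+\mu\Pi e_i)+\varphi(a-\mu\Pi e_i)}2\,da. \tag{14}$$

If $|t|<\pi/2$ and $|\alpha|<\cos t$, then $|t\pm\alpha|<\pi/2$ and

$$\cos(t+\alpha)\cos(t-\alpha)=\cos^2t-\sin^2\alpha\ge\cos^2t-\alpha^2.$$

Hence, wherever $\varphi(a)>0$, the arithmetic–geometric mean inequality gives

$$\frac{\varphi(a+z)+\varphi(a-z)}2\ge\varphi(a)\prod_j\max\Big\{0,1-\frac{z_j^2}{\cos^2a_j}\Big\}^2\ge\varphi(a)\Big(1-2\sum_j\frac{z_j^2}{\cos^2a_j}\Big).$$

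We insert this bound in (14). Since $|\mathcal I(a)|\le2Q$ and $\sum_i\Pi_{ji}^2=\Pi_{jj}$, we get

$$\beta\le\frac{2Q}N+\frac{2\mu^2}N\,\mathbb E\sum_j\frac{\Pi_{jj}(\zeta)}{\cos^2\zeta_j}.$$

Finally, $\sum_j\Pi_{jj}^2\le\operatorname{tr}\Pi=2Q$ and $\mathbb E\cos^{-4}\zeta_j=8/3$. By the Cauchy–Schwarz inequality, the last expectation is at most $\sqrt{16QN/3}$, and the result follows. □
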